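# Minimax rates for causal matrix completion at a given horizon, without span, incoherence or factor-strength conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion is a standard way to impute the control outcomes that are missing under staggered adoption. We ask what it can achieve when the mean control matrix is only known to have rank at most $r$ and entries bounded by $\alpha$, the noise is independent and $\sigma$-sub-Gaussian, and treatment effects are unrestricted. The whole matrix cannot be recovered in general. We therefore study the outcomes $h$ periods after adoption.

Suppose that $m$ units adopt at fixed dates in a large number $G$ of cohorts of comparable size, that $r\le G^\kappa$ for a fixed $\kappa<1/2$, and that $\sigma\le\alpha\sqrt{m/G}$. For every adoption calendar, the minimax mean absolute error of the cohort counterfactuals is, up to constants depending only on $\kappa$,

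$$\alpha\rho+\sigma r\sqrt{(\log G)/m}.$$

Here $\rho$ is the largest share of cohorts whose dates fit into $r$ windows of $h$ periods. The same rate holds for the average treatment effect at horizon $h$, up to a factor $\log^{3/2}(r\log G)$ in the second term. We also give a closed-form estimator with a unit-level error bound that allows any cohort sizes and any dependence of the adoption dates on the outcomes.

**Keywords:** Staggered adoption, Potential control outcomes, Spikiness, Event study, Minimax rate, Outcome-dependent adoption

## 1 Introduction

Many policies are adopted by different units at different times. To evaluate them, one needs the outcomes that adopters would have had without the policy. Athey et al. [2021] proposed to impute these outcomes by nuclear norm matrix completion. Kim [2023] replaced the nuclear norm by nonconvex penalties and studied the resulting estimator of the average effect.

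Kim's recovery theory is attractive because it asks so little of the control matrix: low rank, and a bound on the entries known as the spikiness condition. Other guarantees require every factor to be strong and to be visible among the control units before treatment begins. However, low rank and spikiness do not suffice to recover the whole matrix (Proposition 3.1). This raises the question of what they do deliver.

We answer it for the target of an event study, the outcomes $h$ periods after each unit's own adoption. The noise is independent and sub-Gaussian throughout, and the effects are unrestricted.

First, we find the minimax rate for the cohort counterfactuals jointly in the rank, horizon, calendar, sample size and noise level, with no logarithmic gap (Theorem 5.1). This requires fixed dates, many cohorts of comparable size, $r\le G^\kappa$ with $\kappa<1/2$, and $\sigma\le\alpha\sqrt{m/G}$. For consecutive adoption dates the rate is

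$$\alpha\Big(1\wedge\frac{rh}{G}\Big)+\sigma r\sqrt{\frac{\log G}{m}}. \tag{1.1}$$

Second, under the same conditions, we find the rate for the average effect at horizon $h$ up to a factor $\log^{3/2}(r\log G)$ (Theorem 5.3). As $G$ grows, the parametric rate $\sigma/\sqrt m$ is unattainable even for $r=1$.

Third, Kim closes by asking what happens when exposure depends on prior outcomes. For a thresholded singular value estimator, we prove a unit-level bound at horizon $h$ that holds however the dates were chosen (Theorem 5.2). The bound is informative when adoption is spread over many dates.

Section 2 gives the setup and Section 3 reviews earlier results. Section 4 defines the estimators, Section 5 states the theorems, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup and notation

We write $[N]=\{1,\dots,N\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The submatrix of $\mathbf A$ with rows $I$ and columns $J$ is $\mathbf A_{IJ}$. An *$h$-window* is a set of $h$ consecutive integers.

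There are $N$ units and $T$ periods. Unit $i$ is untreated through its date $t_i\in[T]$ and treated afterwards. We observe the dates and

$$\mathbf Y=\mathbf L^*+\boldsymbol\varepsilon+\boldsymbol\Theta\circ\mathbf W,\qquad W_{it}=\mathbb 1(t>t_i).$$

The potential control matrix is $\mathbf Y(0)=\mathbf L^*+\boldsymbol\varepsilon$. The effect matrix $\boldsymbol\Theta$ is unknown and unrestricted.

**Assumption 2.1 (Noise).** The $\varepsilon_{it}$ are independent, and $\mathbb E e^{x\varepsilon_{it}}\le e^{x^2\sigma^2/2}$ for all real $x$.

**Assumption 2.2 (Low rank and spikiness).** $\operatorname{rank}(\mathbf L^*)\le r$ and $\|\mathbf L^*\|_{\max}\le\alpha$.

Here $r\ge1$ and $\alpha,\sigma>0$. Fix a horizon $h\ge1$, and let $\mathcal U=\{i:t_i+h\le T\}$ and $m=|\mathcal U|$. The units in $\mathcal U$ form $G$ cohorts, with dates $s_1<\dots<s_G$ and sizes $n_1,\dots,n_G$.

Let $M_{gj}$ and $X_{gj}$ be the averages of $L^*_{i,s_j+h}$ and $Y_{i,s_j+h}$ over the units $i$ of cohort $g$. The $G\times G$ matrix $\mathbf M$ has rank at most $r$ and entries bounded by $\alpha$. Our targets are the cohort counterfactuals and the average effect at horizon $h$:

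$$\mu_g=M_{gg},\qquad \theta_h=\frac1m\sum_{i\in\mathcal U}\Theta_{i,t_i+h}.$$

The calendar enters through

$$\rho=\frac1G\max\big\{\#\{g:s_g\in A\}: A\text{ is a union of }r\text{ $h$-windows}\big\}.$$

For consecutive dates, $\rho=1\wedge(rh/G)$. The next assumption is used only in Theorems 5.1 and 5.3.

**Assumption 2.3 (Design).** The dates are nonrandom. With $n=m/G$, we have $n/2\le n_g\le2n$ for all $g$, and $\tau:=\sigma/\sqrt n\le\alpha$. Moreover, $r\le G^\kappa$ for a fixed $\kappa\in(0,1/2)$.

The dates may be related to $\mathbf L^*$ in any way, and no never-treated unit is required. Random dates that are independent of $\boldsymbol\varepsilon$ are handled by conditioning.

## 3 Review of existing results

### 3.1 Recovery of the whole matrix

Athey et al. [2021] and Kim [2023] draw the dates independently, with each unit never treated with probability at least $p_c$. They state bounds on $\|\widehat{\mathbf L}-\mathbf L^*\|_F/\sqrt{NT}$ that vanish as $N=T\to\infty$ with $r,\alpha,\sigma,p_c$ fixed. Such bounds need a further assumption.

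**Proposition 3.1.** *Let $T$ be even, and let the $t_i$ be uniform on $\{T/2,T\}$, independent of each other and of $\boldsymbol\varepsilon$. For every estimator based on the dates and the observed control outcomes, there is a rank-one $\mathbf L^*$ with $\|\mathbf L^*\|_{\max}=\alpha$ such that*

$$P\big(\|\widehat{\mathbf L}-\mathbf L^*\|_F\ge\tfrac\alpha2\sqrt{NT}\big)\ge\tfrac14 .$$

Thus Theorem 3.5.1 of Kim [2023] does not hold as stated. Neither does the bound of Athey et al. in the form restated there as (3.6). Restricted strong convexity cannot hold uniformly, because a bounded rank-one matrix can be supported on the treated entries.

### 3.2 Other guarantees

Bai and Ng [2021], Agarwal et al. [2023], Choi and Yuan [2023], Yan and Wainwright [2024] and Bordino et al. [2026] obtain guarantees for missing entries or linear functionals. They assume that a fully observed block carries the relevant factors and that its singular values dominate the noise. We assume neither.

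Farias et al. [2021] treat general patterns, with conditions that relate the pattern to the singular vectors of $\mathbf L^*$. Armstrong et al. [2023] allow weak factors when the effect is a constant coefficient. Alexopoulos [2026] allows heterogeneous effects but takes a bound on the imputation error as an input. Chatterjee [2020] characterizes the patterns that allow recovery of a whole bounded low-rank matrix.

The closest work in spirit is Chen [2023]. He shows that synthetic control has small regret on average over hypothetical adoption dates. That guarantee is relative to the best convex combination of controls, and the average regret bound is of order $N\log T/T$. We also gain from averaging over dates, but we bound the error itself and prove a matching lower bound.

## 4 The proposed estimators

### 4.1 A multiscale rank-constrained estimator

This estimator uses $r$, $\alpha$ and $\sigma$, and is defined under Assumption 2.3.

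In the first step, repeat the following $r$ times: find an $h$-window containing the most remaining cohort dates, and remove those cohorts. Set $\widehat\mu_g=0$ for the removed cohorts, of which there are at most $\rho G$.

The numbers removed in successive rounds do not increase. Hence every $h$-window now contains at most $k=\lfloor\rho G/r\rfloor\ge1$ dates. Restrict the rows and columns of $\mathbf X$ and $\mathbf M$ to the remaining $G'$ cohorts, and renumber them in order of date. Then $X_{gj}$ is an average of control outcomes whenever $g-j\ge k$.

In the second step, for each $w\in\{k,2k,4k,\dots\}$ with $w\le G$, cut $[G']$ into consecutive *$w$-blocks* of length $w$. The last block may be shorter. Call $(I,J)$ *$w$-admissible* if $I$ and $J$ are nonempty, each is a union of at most $4r$ such blocks, and $\min I-\max J\ge k$.

Let $\widehat{\mathbf M}$ be any matrix of rank at most $r$, with $\|\widehat{\mathbf M}\|_{\max}\le\alpha$, such that

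$$\|(\widehat{\mathbf M}-\mathbf X)_{IJ}\|_{op}\le\phi(w):=C_0\tau\sqrt{r(w+\log G)} \tag{4.1}$$

for every $w$ and every $w$-admissible pair. Here $C_0$ is a sufficiently large absolute constant. If no such matrix exists, take $\widehat{\mathbf M}=\mathbf 0$.

Set $\widehat\mu_g=\widehat M_{gg}$ for the remaining cohorts. In the original numbering, let

$$\widehat\theta_h=\frac1m\sum_{g=1}^Gn_g(X_{gg}-\widehat\mu_g).$$

Constraint (4.1) is a multiscale version of the residual constraint in the matrix Dantzig selector [Candès and Plan, 2011].

### 4.2 A closed-form estimator

For a date $s$, let $I_s=\{l:t_l\ge s+h\}$ and $J_s=[s]$. Let $\nu=C_1\sigma\sqrt{N+T}$, where $C_1$ is a sufficiently large absolute constant.

Keep the singular components of $\mathbf Y_{I_sJ_s}$ whose singular values exceed $\nu$, and let $\mathbf D_s$ be the pseudoinverse of the result. These are the components that SCAD thresholding with $\gamma\lambda=\nu$ leaves unshrunk. For $i\in\mathcal U$ with $t_i=s$, let

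$$\widetilde L_i=\mathbf Y_{i,J_s}\,\mathbf D_s\,\mathbf Y_{I_s,s+h},\quad\text{truncated to }[-\alpha,\alpha].$$

Take $\widetilde L_i=0$ if $I_s$ is empty, and put $\widetilde\theta_h=m^{-1}\sum_{i\in\mathcal U}(Y_{i,t_i+h}-\widetilde L_i)$.

This is the principal component regression of Agarwal et al. [2023] with a threshold in place of a known rank. Our contribution here is the guarantee.

## 5 Theoretical results

### 5.1 Recovery of the potential control outcomes

Write

$$\mathfrak r=\alpha\rho+\sigma r\sqrt{\frac{\log G}{m}}.$$

Below, infima are over all estimators. Suprema are over all $\boldsymbol\Theta$, all $\mathbf L^*$ satisfying Assumption 2.2, and all noise laws satisfying Assumption 2.1.

**Theorem 5.1 (Minimax rate).** *Under Assumptions 2.1–2.3, there are positive constants $c,C,G_0$, depending only on $\kappa$, such that for $G\ge G_0$,*

$$c\,\mathfrak r\le\inf_{\widehat\mu}\sup\ \mathbb E\,\frac1G\sum_{g=1}^G|\widehat\mu_g-\mu_g|\le C\,\mathfrak r .$$

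*The estimator of Section 4.1 attains the upper bound, and its loss is at most $C\mathfrak r$ with probability at least $1-G^{-2}$. The lower bound holds for Gaussian noise.*

The first term of $\mathfrak r$ is the cost of factors that appear during a cohort's $h$ treated periods. With rank $r$, this can affect about $r$ windows of cohorts.

The second term exceeds what parameter counting suggests. The matrix $\mathbf M$ has about $rG$ parameters, which suggests an error of $\sigma\sqrt{r/m}$. An extra $\sqrt r$ arises because a cohort's loadings can align with the factors at its own target date. An extra $\sqrt{\log G}$ arises because a factor can double about $\log G$ times within the spikiness bound, and each doubling makes earlier data less informative.

For the next theorem, let $m_j$ be the largest number of units in $\mathcal U$ whose dates lie in one $j$-window. Let $\Lambda=\log\{(N+T)(2+\alpha/\sigma)\}$.

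**Theorem 5.2 (Arbitrary adoption).** *Suppose that Assumptions 2.1 and 2.2 hold. Let $t_1,\dots,t_N$ be random variables with any dependence on $\boldsymbol\varepsilon$. For an absolute constant $C$, with probability at least $1-3e^{-(N+T)}$,*

$$\sum_{i\in\mathcal U}|\widetilde L_i-L^*_{i,t_i+h}|\le Cr\Lambda\Big(\alpha m_h+\sigma\sqrt{m_1(N+T)}\Big). \tag{5.1}$$

For example, if $m\asymp N\ge T$ and $m_1\lesssim N/T$, the mean error per unit is $O(r\Lambda(\alpha h/T+\sigma/\sqrt T))$.

Under Assumption 2.3, with consecutive dates and $T\asymp G$, one can also apply the theorem to the panel of cohort averages. The closed-form estimator then attains (1.1) up to the logarithmic factor $\Lambda$ of that panel.

### 5.2 Estimation of the average treatment effect

Errors of opposite signs could cancel in an average over cohorts. The next theorem limits the worst-case gain from such cancellation.

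**Theorem 5.3 (Average effect).** *Under Assumptions 2.1–2.3, there are positive constants $c,C,G_0$, depending only on $\kappa$, such that for $G\ge G_0$,*

$$c\left(\alpha\rho+\frac{\sigma r}{\log^{3/2}(r\log G)}\sqrt{\frac{\log G}{m}}\right)\le\inf_{\widehat\theta}\sup\ \mathbb E|\widehat\theta-\theta_h|\le C\,\mathfrak r .$$

*The interval $\widehat\theta_h\pm C\mathfrak r$ contains $\theta_h$ with probability at least $1-3G^{-2}$.*

For fixed rank, the noise term is therefore $\sigma\sqrt{(\log G)/m}$, up to a factor $(\log\log G)^{3/2}$. The lower bounds use the freedom of $\boldsymbol\Theta$. We do not claim them for a constant effect.

**Corollary 5.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $(\mathcal F_t)$ be a filtration such that column $t$ of $\boldsymbol\varepsilon$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. If every $t_i$ is a stopping time, then with probability at least $1-5(N+T)^{-2}$, the quantity $m|\widetilde\theta_h-\theta_h|$ is bounded by the right side of (5.1) with a larger absolute constant, whenever $m\ge1$.*

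The decision to adopt may thus depend on $\mathbf L^*$ and on the past outcomes of all units, through an unknown rule.

## 6 Conclusions

Low rank and spikiness do not determine the whole control matrix under staggered adoption. They do control the average error at a given horizon, and for designs satisfying Assumption 2.3 we have found its minimax order.

Three limitations remain. We do not know a polynomial-time method that attains the rate without a logarithmic loss. The bounds for the average effect differ by a factor $\log^{3/2}(r\log G)$. Finally, the constants have not been calibrated for practical use.

## Appendix A

### A.1 Proof of Theorems

The upper bounds use the log-determinant potential of sequential regression [Lai and Wei, 1982; Azoury and Warmuth, 2001] and an exchange step from optimal design [Fedorov, 1972; Madan et al., 2019]. The lower bounds use the second moment method for spiked matrices [Perry et al., 2018] and moment matching [Lepski et al., 1999].

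In the proofs of Theorems 5.1 and 5.3, constants may depend on $\kappa$, and $G$ is sufficiently large. We put $\zeta=(1-2\kappa)/8$, so that $r\le G^{1/2-4\zeta}$. Note that $\tau/\sqrt G=\sigma/\sqrt m$.

We use three facts. First, a $p\times q$ matrix $\mathbf E$ with independent $\sigma$-sub-Gaussian entries satisfies [Vershynin, 2018, Theorem 4.4.5]

$$P\big(\|\mathbf E\|_{op}>C\sigma(\sqrt p+\sqrt q+x)\big)\le2e^{-x^2},\qquad x>0. \tag{A.1}$$

Second, let $\mathbf e$ have independent $\sigma$-sub-Gaussian entries, and let $\Pi$ be a fixed orthogonal projection of rank at most $d$. With $\mathbf g$ an independent standard Gaussian vector,

$$\mathbb E e^{\|\Pi\mathbf e\|^2/(4\sigma^2)}=\mathbb E e^{\mathbf g^\top\Pi\mathbf e/(\sqrt2\sigma)}\le\mathbb E e^{\|\Pi\mathbf g\|^2/4}\le2^{d/2}. \tag{A.2}$$

Third, let $\mathbf A=\mathbf U\mathbf V^\top$, where $\mathbf U$ and $\mathbf V$ have rows $\mathbf u_i^\top$ and $\mathbf v_j^\top$ and operator norms at most $\sqrt\xi$. For $\eta>0$ and index sets $I,J$, possibly empty, define

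$$\widetilde{\mathbf U}=\begin{pmatrix}\mathbf U_I\\ \eta\mathbf I\end{pmatrix},\qquad\widetilde{\mathbf V}=\begin{pmatrix}\mathbf V_J\\ \eta\mathbf I\end{pmatrix},\qquad\widetilde{\mathbf A}=\widetilde{\mathbf U}\widetilde{\mathbf V}^\top.$$

Put $\boldsymbol\omega_i=\widetilde{\mathbf U}(\widetilde{\mathbf U}^\top\widetilde{\mathbf U})^{-1}\mathbf u_i$ and $\boldsymbol\beta_j=\widetilde{\mathbf V}(\widetilde{\mathbf V}^\top\widetilde{\mathbf V})^{-1}\mathbf v_j$. Then

$$A_{ij}=\boldsymbol\omega_i^\top\widetilde{\mathbf A}\boldsymbol\beta_j,\qquad\|\boldsymbol\omega_i\|^2=\mathbf u_i^\top(\eta^2\mathbf I+\mathbf U_I^\top\mathbf U_I)^{-1}\mathbf u_i, \tag{A.3}$$

and similarly for $\|\boldsymbol\beta_j\|^2$. The leading coordinates of $\boldsymbol\omega_i^\top\widetilde{\mathbf A}$ and $\widetilde{\mathbf A}\boldsymbol\beta_j$ are $\mathbf A_{iJ}$ and $\mathbf A_{Ij}$. Also, $\widetilde{\mathbf A}$ is within $2\eta\sqrt\xi+\eta^2$, in operator norm, of $\mathbf A_{IJ}$ padded with zeros.

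#### A.1.1 Proof of Theorem 5.1: upper bound

The first lemma shows that most terms of a sequence of positive semidefinite matrices are dominated by a few earlier terms.

**Lemma A.1.** *Let $\mathbf H_1,\dots,\mathbf H_p$ be positive semidefinite $d\times d$ matrices with $\sum_b\mathbf H_b\preceq a\mathbf I$, and let $q\ge4$. For all but at most $2d\log(1+a)/\log q$ indices $b$, there is $S\subseteq[b-1]$ with $|S|\le2d$ and*

$$\operatorname{tr}\Big\{\Big(\mathbf I+\sum_{b'\in S}\mathbf H_{b'}\Big)^{-1}\mathbf H_b\Big\}\le q.$$

The second lemma transfers bounds on observed rectangles to the unobserved diagonal. Put $\psi(w)=2\phi(w)+6\alpha/G$.

**Lemma A.2.** *Let $\Delta$ be a $G'\times G'$ matrix with rank at most $2r$ and $\|\Delta\|_{\max}\le2\alpha$. Suppose that $\|\Delta_{IJ}\|_{op}\le2\phi(w)$ for all $w$-admissible pairs. Then, for each $q\ge4$, at most $Cr\log G/\log q$ of the $w$-blocks $\mathcal B$ satisfy*

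$$\sum_{g\in\mathcal B}|\Delta_{gg}|>q\,\psi(w).$$

*Proof of the upper bound.* On an admissible pair, the entries of $\mathbf X-\mathbf M$ are independent and $\sqrt2\tau$-sub-Gaussian, and $|I|,|J|\le4rw$. There are at most $G^{8r+1}$ triples $(w,I,J)$.

By (A.1) with $x^2=(8r+4)\log G$, the matrix $\mathbf M$ satisfies (4.1) with probability at least $1-G^{-2}$. On this event, Lemma A.2 applies to $\Delta=\widehat{\mathbf M}-\mathbf M$ at every scale.

Let $w_j=2^jk$, and let $j^*$ be the least $j\ge0$ with $w_j\ge G/(r\log G)$. Start with all $w_{j^*}$-blocks, of which there are at most $r\log G+1$. For $j=j^*,\dots,1$, retire each current block with $\sum_{\mathcal B}|\Delta_{gg}|\le4\psi(w_j)$, and split every other current block into its $w_{j-1}$-blocks. By Lemma A.2 with $q=4$, there are at most $Cr\log G$ current blocks at every level, including level $0$.

For $1\le j\le j^*$ we have $w_j\le2G/(r\log G)$. Summing a geometric series, the retired blocks contribute at most

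$$\begin{aligned}Cr\log G\sum_{j=1}^{j^*}\psi(w_j)&\le Cr\log G\left\{\tau\sqrt{\frac G{\log G}}+\log G\Big(\tau\sqrt{r\log G}+\frac\alpha G\Big)\right\}\\&\le Cr\big(\tau\sqrt{G\log G}+\alpha\big).\end{aligned}$$

At level $0$, apply Lemma A.2 with $q=G^\zeta$. At most $Cr$ blocks exceed $G^\zeta\psi(k)$, and each of them contributes at most $2\alpha k$. The other current blocks contribute at most

$$\begin{aligned}Cr\,G^\zeta\log G\;\psi(k)&\le Cr\big(\tau G^\zeta\sqrt{rk}\,\log^{3/2}G+\alpha\big)\\&\le Cr\big(\tau k+\tau rG^{2\zeta}\log^3G+\alpha\big)\le Cr\big(\alpha k+\tau\sqrt G\big).\end{aligned}$$

The last step uses $\tau\le\alpha$ and $rG^{2\zeta}\le G^{1/2-2\zeta}$.

The removed cohorts contribute at most $\alpha\rho G$, and $rk\le\rho G$. Adding all contributions and dividing by $G$ gives $C\mathfrak r$. Off the event, the loss is at most $2\alpha$. Since $G^{-2}\le\rho$, the bound in expectation follows. □

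#### A.1.2 Proof of Theorem 5.1: lower bound

We use the original numbering of the cohorts and $\mathcal N(0,\sigma^2)$ noise. Given a $G\times G$ matrix $\mathbf M$, put $L^*_{i,s_j+h}=M_{gj}$ for $i$ in cohort $g$, and set all other entries to zero. This preserves the rank and the maximum norm. Take $\boldsymbol\Theta=-\mathbf L^*$, so that treated outcomes are pure noise and

$$\theta_h=-\frac1m\sum_gn_gM_{gg}. \tag{A.4}$$

*The term $\alpha\rho$.* Choose disjoint sets of cohorts $S_1,\dots,S_r$ of total size $\rho G$, each with its dates in one $h$-window. Consider

$$\mathbf M=\pm\alpha\sum_{l=1}^r\mathbf 1_{S_l}\mathbf 1_{S_l}^\top .$$

For $g,j\in S_l$ we have $s_j+h>s_g$. Hence $\mathbf L^*$ vanishes on all control entries, and both signs give the same law of the data. The risk is at least $\alpha\rho$ for the $\mu_g$, and at least $\alpha\rho/2$ for $\theta_h$.

*A reduced experiment.* The cohort means of control outcomes are sufficient for $\mathbf M$. They involve only pairs with $j<g$, and their variances are at least $\tau_0^2:=\tau^2/2$. The data can therefore be simulated from

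$$Z_{gj}=M_{gj}/\tau_0+e_{gj},\qquad j<g,$$

with independent standard normal $e_{gj}$. It suffices to prove lower bounds when $\mathbf Z$ is observed.

For $R\ge2$, let

$$B=1+\lfloor\zeta\log G/\log R\rfloor,\qquad w=\lfloor G/B\rfloor .$$

Then $R^{B-1}\le G^\zeta$, $B\le\log G$ and $Bw\ge G/2$. Divide $[Bw]$ into $B$ consecutive groups of size $w$, and let $b(g)$ be the group of $g$.

For $\mathbf a\in[-1,1]^{Bw}$ and $\mathbf z\in\{\pm1\}^{Bw}$, define a matrix of rank at most one by

$$F(\mathbf a,\mathbf z)_{gj}=\frac{a_gz_gz_j}{4\sqrt w}\,R^{\,b(j)-b(g)},$$

with zero entries outside $[Bw]^2$. We use

$$\mathbf M=\tau_0\sum_{l=1}^rF(\mathbf a^l,\mathbf z^l), \tag{A.5}$$

where the $\mathbf z^l$ are independent and uniform. This matrix has rank at most $r$, and

$$\|\mathbf M\|_{\max}\le\tau rG^\zeta/\sqrt w\le\alpha G^{-3\zeta}\sqrt{2\log G}\le\alpha.$$

Let $P_{\mathbf a}$ be the law of $(F(\mathbf a,\mathbf z)_{gj}+e_{gj})_{j<g}$ with $\mathbf z$ uniform. Adding an independent matrix cannot increase total variation distance. We may thus change the independent summands of (A.5) one at a time, at a total cost of at most $r$ times the distance for one summand.

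**Lemma A.3.** *Let $R=2$, and let $\mathbf a,\mathbf a'\in\{\pm1\}^{Bw}$ differ in one coordinate. Then $\mathrm{TV}(P_{\mathbf a},P_{\mathbf a'})^2\le4\cdot2^{B/4}/w$.*

*The noise term.* Take $R=2$ and $\mathbf a^1=\dots=\mathbf a^r=\mathbf a$, with $\mathbf a$ uniform on $\{\pm1\}^{Bw}$. For $g\le Bw$ we have $\mu_g=\delta a_g$, where $\delta=\tau_0r/(4\sqrt w)$.

By Lemma A.3, flipping one coordinate of $\mathbf a$ changes the conditional law of $\mathbf Z$, in total variation, by at most

$$2r\,2^{B/8}/\sqrt w\le CG^{-3\zeta}\sqrt{\log G}\le\tfrac12.$$

In a two-point problem with values $\pm\delta$, the Bayes absolute error is at least $\delta(1-\mathrm{TV})$. Conditioning on the other coordinates of $\mathbf a$, each $\mu_g$ with $g\le Bw$ has Bayes error at least $\delta/2$. The mean error is therefore at least

$$\delta/4\ge c\tau r\sqrt{B/G}\ge c\sigma r\sqrt{(\log G)/m}.$$

The larger of the two lower bounds is at least a constant multiple of $\mathfrak r$. □

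#### A.1.3 Proof of Theorem 5.2

By (A.1), the event $\mathcal E=\{\|\boldsymbol\varepsilon\|_{op}\le\nu/2\}$ has probability at least $1-e^{-(N+T)}$. Put $x=N\log T+N+T$.

Fix a nonrandom vector of dates, and compute the estimator for those dates from $\mathbf Y(0)$. We show that the probability that $\mathcal E$ holds and (5.1) fails is at most $2e^{-x}$. A union bound over the $T^N$ vectors then proves the theorem, since the estimator uses only control outcomes.

*Step 1: most units have short weight vectors.* Let $\xi=(\alpha\sqrt{NT})\vee\nu$ and $\eta=\nu/(6\sqrt\xi)$, so that $2\eta\sqrt\xi+\eta^2\le\nu/2$. Write $\mathbf L^*=\mathbf U\mathbf V^\top$ with $r$ columns and operator norms at most $\sqrt\xi$.

Starting from $\eta^2\mathbf I$, add the matrices $\mathbf v_t\mathbf v_t^\top$ in time order. Let $\delta_t\ge0$ be the increment of the log-determinant at step $t$. Define $\delta_i'$ in the same way from the $\mathbf u_i\mathbf u_i^\top$, ordering all units by decreasing $t_i$. Each sequence sums to at most $r\log(1+\xi/\eta^2)\le Cr\Lambda$.

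Call $i\in\mathcal U$ *good* if

$$\sum_{t_i<t\le t_i+h}\delta_t+\sum_{l:\,t_i\le t_l<t_i+h}\delta_l'\le1 .$$

When the left side is summed over $\mathcal U$, each increment is counted at most $m_h$ times. So at most $Cr\Lambda m_h$ units are not good, and each contributes at most $2\alpha$ to (5.1).

For a good unit with $t_i=s$, form $\boldsymbol\omega_i$ and $\boldsymbol\beta_{s+h}$ as in (A.3), with $(I,J)=(I_s,J_s)$. We use two elementary facts. If $0\prec\Gamma\preceq\Gamma'$ and $\det\Gamma'\le e\det\Gamma$, then $\Gamma'\preceq e\Gamma$. If adding $\mathbf v\mathbf v^\top$ gives $\Gamma'$ with increment $\delta$, then $\mathbf v^\top\Gamma'^{-1}\mathbf v=1-e^{-\delta}\le\delta$.

These give $\|\boldsymbol\omega_i\|^2\le e\delta_i'$ and $\|\boldsymbol\beta_{s+h}\|^2\le e\delta_{s+h}$. Hence

$$\sum_{i\text{ good}}\|\boldsymbol\omega_i\|^2\le Cr\Lambda,\qquad\sum_{i\text{ good}}\|\boldsymbol\beta_{t_i+h}\|^2\le Cr\Lambda m_1. \tag{A.6}$$

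*Step 2: error decomposition.* Pad $\mathbf Z=\mathbf Y(0)_{I_sJ_s}$, $\mathbf D=\mathbf D_s$ and the noise vectors with zeros to match $\widetilde{\mathbf A}$. On $\mathcal E$ we have $\|\mathbf Z-\widetilde{\mathbf A}\|_{op}\le\nu$.

By construction, $\|\mathbf D\|_{op}\le1/\nu$ and $\|\mathbf Z\mathbf D\mathbf Z-\mathbf Z\|_{op}\le\nu$, and $\mathbf Z\mathbf D$ and $\mathbf D\mathbf Z$ are orthogonal projections. Expanding around $\mathbf Z$ gives

$$\|\widetilde{\mathbf A}\mathbf D\|_{op}\le2,\qquad\|\mathbf D\widetilde{\mathbf A}\|_{op}\le2,\qquad\|\widetilde{\mathbf A}\mathbf D\widetilde{\mathbf A}-\widetilde{\mathbf A}\|_{op}\le5\nu.$$

Let $\mathbf e_s=\boldsymbol\varepsilon_{I_s,s+h}$ and $\mathbf b_s=\mathbf D_s\mathbf Y(0)_{I_s,s+h}$. Truncation can only reduce the error, and before truncation the error is

$$\boldsymbol\omega_i^\top(\widetilde{\mathbf A}\mathbf D\widetilde{\mathbf A}-\widetilde{\mathbf A})\boldsymbol\beta_{s+h}+\boldsymbol\omega_i^\top\widetilde{\mathbf A}\mathbf D\mathbf e_s+\boldsymbol\varepsilon_{i,J_s}\mathbf b_s. \tag{A.7}$$

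*Step 3: column noise.* Let $\Pi_s$ project onto the leading left singular vectors of $\mathbf Y(0)_{I_sJ_s}$, taking $r$ of them or all if there are fewer. Put $\chi_s=\|\Pi_s\mathbf e_s\|$. On $\mathcal E$, Weyl's inequality shows that at most $r$ singular values exceed $\nu$, so $\mathbf D_s=\mathbf D_s\Pi_s$.

The projection $\Pi_s$ depends only on columns up to $s$, whereas $\mathbf e_s$ lies in column $s+h$. Applying (A.2) conditionally, one column at a time, gives

$$\mathbb E\exp\Big(\sum_s\chi_s^2/(4\sigma^2)\Big)\le2^{rT/2}.$$

Thus, outside an event of probability $e^{-x}$,

$$\sum_s\chi_s^2\le4\sigma^2(rT+x)\le Cr\Lambda\nu^2 .$$

When this bound and $\mathcal E$ hold, (A.6) and the Cauchy–Schwarz inequality show that the first two terms of (A.7) contribute at most

$$\sum_{i\text{ good}}\|\boldsymbol\omega_i\|\big(5\nu\|\boldsymbol\beta_{t_i+h}\|+2\chi_{t_i}\big)\le Cr\Lambda\nu\sqrt{m_1}.$$

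Since $\|\mathbf b_s\|\le2\|\boldsymbol\beta_{s+h}\|+\chi_s/\nu$, we also have $\sum_{i\text{ good}}\|\mathbf b_{t_i}\|^2\le V:=Cr\Lambda m_1$.

*Step 4: row noise.* The set of good units is nonrandom. The vector $\mathbf b_{t_i}$ depends only on rows that precede $i$ in our ordering. So for fixed signs $\varsigma_i$ and any $\lambda>0$,

$$\mathbb E\exp\Big(\lambda\sum_{i\text{ good}}\varsigma_i\,\boldsymbol\varepsilon_{i,J_{t_i}}\mathbf b_{t_i}-\frac{\lambda^2\sigma^2}2\sum_{i\text{ good}}\|\mathbf b_{t_i}\|^2\Big)\le1 .$$

Apply Markov's inequality and a union bound over at most $2^N$ sign vectors. Outside an event of probability $e^{-x}$, the bound $\sum_{i\text{ good}}\|\mathbf b_{t_i}\|^2\le V$ implies

$$\sum_{i\text{ good}}|\boldsymbol\varepsilon_{i,J_{t_i}}\mathbf b_{t_i}|\le\sigma\sqrt{2V(x+N)}\le Cr\Lambda\nu\sqrt{m_1}.$$

Adding the contributions proves (5.1). □

#### A.1.4 Proof of Theorem 5.3

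Since $n_g/m\le2/G$,

$$|\widehat\theta_h-\theta_h|\le\frac2G\sum_g|\widehat\mu_g-\mu_g|+\Big|\frac1m\sum_{i\in\mathcal U}\varepsilon_{i,t_i+h}\Big|.$$

The last term has mean at most $\sigma/\sqrt m$. It exceeds $2\sigma\sqrt{(\log G)/m}$ with probability at most $2G^{-2}$. The upper bound and the coverage statement now follow from Theorem 5.1.

The lower bound $\alpha\rho/2$ was proved in A.1.2. For the noise term we use (A.5) with a different prior. For a law $\pi$ on $[-1,1]$, let $P_\pi$ be the mixture of the $P_{\mathbf a}$ in which $a_g=\lambda_{b(g)}$ and $\lambda_1,\dots,\lambda_B$ are independent with law $\pi$. Let $\pi'$ be the reflection of $\pi$ about zero.

**Lemma A.4.** *For every integer $K\ge2$ there is a law $\pi$ on $[-1,1]$ with mean at least $1/K$ such that*

$$\mathrm{TV}(P_\pi,P_{\pi'})\le2\sqrt B/R+2B\,2^{-K}.$$

Take $R=16r\log G$ and $K=\lceil\log_2(16rB)\rceil$. In (A.5), draw all amplitudes $\lambda_b^l$ independently, either all from $\pi$ or all from $\pi'$. The two laws of $\mathbf Z$ are within $r\,\mathrm{TV}(P_\pi,P_{\pi'})\le1/4$ in total variation.

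Let $p_b$ be the share of the $m$ units whose cohort lies in group $b$. Then $p_b\le2/B$ and $1/4\le\sum_bp_b\le1$. By (A.4),

$$\theta_h=-\frac{\tau_0}{4\sqrt w}\,\Phi,\qquad\Phi=\sum_{l,b}p_b\lambda^l_b.$$

Under $\pi$, the variable $\Phi$ has mean at least $r/(4K)$ and variance at most $2r/B$. By Chebyshev's inequality,

$$P\big(\Phi<r/(8K)\big)\le128K^2/(rB)\le1/8.$$

The last step holds for large $G$, because $rB\ge\zeta r\log G/\log(16r\log G)$ tends to infinity uniformly in $r$.

Put $\delta=\tau_0r/(32K\sqrt w)$. With probability at least $7/8$ each, $\theta_h\le-\delta$ under $\pi$ and $\theta_h\ge\delta$ under $\pi'$. The test based on the sign of any estimator $\widehat\theta$ has error probabilities summing to at least $3/4$. Hence $|\widehat\theta-\theta_h|\ge\delta$ with probability at least $1/4$ under one of the two priors.

Finally, $w\le G/B$, $B\ge c\log G/\log(r\log G)$ and $K\le C\log(r\log G)$. Therefore

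$$\delta\ge\frac{c\,\sigma r}{\log^{3/2}(r\log G)}\sqrt{\frac{\log G}m}.\qquad\square$$

#### A.1.5 Proof of Corollary 5.4

The indicator $\mathbb 1(t_i+h=t)$ is $\mathcal F_{t-1}$-measurable, and at most $N$ of these indicators are nonzero. By successive conditioning, $\sum_{i\in\mathcal U}\varepsilon_{i,t_i+h}$ is $\sigma\sqrt N$-sub-Gaussian. Its absolute value exceeds $2\sigma\sqrt{N\Lambda}$ with probability at most $2(N+T)^{-2}$. This amount is absorbed by the right side of (5.1), and Theorem 5.2 completes the proof. □

### A.2 Proof of Lemmas and Proposition

#### A.2.1 Proof of Lemma A.1

Process $b=1,\dots,p$ in order. Maintain a set $S$, initially empty, and write $\Gamma_S=\mathbf I+\sum_{b'\in S}\mathbf H_{b'}$. If $\operatorname{tr}(\Gamma_S^{-1}\mathbf H_b)\le q$, the index $b$ has the required property and $S$ is left unchanged.

Otherwise, add $b$ to $S$. This multiplies $\det\Gamma_S$ by at least one plus that trace, and hence by more than $q$.

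If now $|S|=2d+1$, then $\sum_{b'\in S}\operatorname{tr}(\Gamma_S^{-1}\mathbf H_{b'})\le d$ shows that some $b'\in S$ has trace at most $1/2$. Delete it. This multiplies the determinant by at least $1-\operatorname{tr}(\Gamma_S^{-1}\mathbf H_{b'})\ge1/2$.

Each update thus multiplies the determinant by at least $q/2\ge\sqrt q$. Since $1\le\det\Gamma_S\le(1+a)^d$, there are at most $2d\log(1+a)/\log q$ updates. □

#### A.2.2 Proof of Lemma A.2

Let $\xi=2\alpha G\ge\|\Delta\|_{op}$ and $\eta=\sqrt\xi/G^2$, so that $2\eta\sqrt\xi+\eta^2\le6\alpha/G$. Write $\Delta=\mathbf U\mathbf V^\top$ with $d=2r$ columns and operator norms at most $\sqrt\xi$.

Apply Lemma A.1 with $a=G^4$ to the matrices $\eta^{-2}\mathbf V_{\mathcal B}^\top\mathbf V_{\mathcal B}$, with the blocks in increasing order. Apply it again to $\eta^{-2}\mathbf U_{\mathcal B}^\top\mathbf U_{\mathcal B}$ in decreasing order.

For all but $Cr\log G/\log q$ blocks $\mathcal B$, we obtain a union $J$ of at most $4r$ earlier blocks and a union $I$ of at most $4r$ later blocks. In the notation of (A.3), they satisfy

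$$\sum_{g\in\mathcal B}\|\boldsymbol\omega_g\|^2\le q,\qquad\sum_{g\in\mathcal B}\|\boldsymbol\beta_g\|^2\le q .$$

If $I$ and $J$ are both nonempty, then $\mathcal B$ lies between them and has full length $w\ge k$. The pair is therefore admissible. If either set is empty, $\Delta_{IJ}$ contributes nothing. In both cases $\|\widetilde{\mathbf A}\|_{op}\le\psi(w)$.

By (A.3) and the Cauchy–Schwarz inequality, $\sum_{g\in\mathcal B}|\Delta_{gg}|\le q\,\psi(w)$. □

#### A.2.3 Proof of Lemma A.3

Let $\ell_{\mathbf a}$ be the density of $P_{\mathbf a}$ with respect to pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Take independent uniform $\mathbf z,\mathbf z'$ and put $y_g=z_gz_g'$. Gaussian integration gives

$$\mathbb E_0[\ell_{\mathbf a}\ell_{\mathbf a'}]=\mathbb E\exp\Big(\sum_{j<g}a_ga_g'A_{gj}y_gy_j\Big),\qquad A_{gj}=\frac{R^{-2|b(g)-b(j)|}}{16w}. \tag{A.8}$$

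Let $g_0$ be the coordinate in which $\mathbf a$ and $\mathbf a'$ differ. Define

$$S=\sum_{j<g;\ j,g\ne g_0}A_{gj}y_gy_j,\qquad S_-=\sum_{j<g_0}A_{g_0j}y_j,\qquad S_+=\sum_{g>g_0}A_{gg_0}y_g .$$

The exponent in (A.8) is $S+y_{g_0}(S_++S_-)$ for the pairs $(\mathbf a,\mathbf a)$ and $(\mathbf a',\mathbf a')$. It is $S+y_{g_0}(S_+-S_-)$ for $(\mathbf a,\mathbf a')$. Averaging over $y_{g_0}$,

$$\mathrm{TV}(P_{\mathbf a},P_{\mathbf a'})^2\le\tfrac14\mathbb E_0(\ell_{\mathbf a}-\ell_{\mathbf a'})^2=\mathbb E\big[e^S\sinh S_-\sinh S_+\big].$$

The variables $S_-$ and $S_+$ are independent and bounded by $1$, and their second moments are at most $1/w$. Since $|\sinh u|\le2|u|$ on $[-1,1]$, the Cauchy–Schwarz inequality bounds the right side by $4(\mathbb Ee^{2S})^{1/2}/w$.

Let $Q_b$ be $w^{-1/2}$ times the sum of the $y_g$ in group $b$, omitting $g_0$. With $R=2$,

$$2S\le\frac1{16}\sum_{b,b'}4^{-|b-b'|}Q_bQ_{b'}\le\frac14\sum_bQ_b^2 .$$

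The $Q_b$ are independent, and (A.2) gives $\mathbb Ee^{Q_b^2/4}\le\sqrt2$. Hence $\mathbb Ee^{2S}\le2^{B/2}$. □

#### A.2.4 Proof of Lemma A.4

*The prior.* Bernstein's inequality states that $|f'(0)|\le K\max_{[-1,1]}|f|$ for every polynomial $f$ of degree at most $K$. So the uniform distance on $[-1,1]$ from $u$ to the span of $u^2,\dots,u^K$ is at least $1/K$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation norm one that annihilates this span and has first moment at least $1/K$. Let $\pi$ be its positive part plus the reflection of its negative part. Then $\pi$ is a probability measure with the same odd moments. Its mean is at least $1/K$, and $\pi$ and $\pi'$ have equal moments of orders $2,\dots,K$.

In the rest of the proof, $Q_b=w^{-1/2}\sum_{g:b(g)=b}z_gz_g'$.

*Removing the signal between groups.* Fix the amplitudes. Let $P_{\mathbf a}^\circ$ be defined as $P_{\mathbf a}$, but with $F_{gj}$ replaced by zero when $b(g)\ne b(j)$. The within-group data have the same law under both.

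Given the within-group data, the restrictions of $\mathbf z$ to different groups are independent. Let $\langle\cdot\rangle$ denote the average over two independent draws $\mathbf z,\mathbf z'$ from this posterior. The chain rule, the inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Gaussian integration give

$$\mathrm{KL}(P_{\mathbf a}\|P_{\mathbf a}^\circ)\le\mathbb E\log\Big\langle\exp\Big(\frac1{16}\sum_{b>b'}\lambda_b^2R^{-2(b-b')}Q_bQ_{b'}\Big)\Big\rangle .$$

The exponent is at most $R^{-2}\sum_bQ_b^2/8$. By posterior independence and Jensen's inequality,

$$\mathrm{KL}(P_{\mathbf a}\|P_{\mathbf a}^\circ)\le R^{-2}\sum_b\mathbb E\log\langle e^{Q_b^2/8}\rangle .$$

Fix $b$, and let $\ell(\mathbf z)$ be the likelihood ratio of the data within group $b$ against pure noise. With $\mathbf z,\mathbf z'$ now independent and uniform, put

$$\bar\ell=\mathbb E_{\mathbf z}\ell(\mathbf z),\qquad H=\mathbb E_{\mathbf z,\mathbf z'}\big[\ell(\mathbf z)\ell(\mathbf z')e^{Q_b^2/8}\big].$$

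Then $\langle e^{Q_b^2/8}\rangle=H/\bar\ell^{\,2}$. The data have density $\bar\ell$, so $\mathbb E\log\bar\ell\ge0$ and $\mathbb E(H/\bar\ell)=\mathbb E_0H$. By Jensen's inequality and (A.2),

$$\mathbb E\log\frac H{\bar\ell^{\,2}}\le\log\mathbb E_0H=\log\mathbb E\exp\Big(\frac{\lambda_b^2(Q_b^2-1)}{32}+\frac{Q_b^2}8\Big)\le\log\sqrt2 .$$

Pinsker's inequality gives $\mathrm{TV}(P_{\mathbf a},P_{\mathbf a}^\circ)\le\sqrt B/R$. By convexity, the same bound holds after mixing over $\pi$ or $\pi'$.

*Comparing one group.* The mixtures $P_\pi^\circ$ and $P_{\pi'}^\circ$ are products over the groups, together with pure noise. For one group, let $S=(Q_b^2-1)/32$, with $\mathbf z,\mathbf z'$ independent and uniform. The exponent in (A.8) is then $\lambda\lambda'S$.

Let $d_p$ be the difference between the $p$th moments of $\pi$ and $\pi'$. Expanding the exponential, the distance for this group satisfies

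$$4\,\mathrm{TV}^2\le\sum_{p\ge0}\frac{d_p^2\,\mathbb ES^p}{p!}.$$

The term $p=1$ vanishes because $\mathbb ES=0$. This is where we use that the diagonal is unobserved. The other terms with $p\le K$ vanish because $d_p=0$. Since $|d_p|\le2$ and $4|S|\le(Q_b^2+1)/8$,

$$\mathrm{TV}^2\le\sum_{p>K}\frac{\mathbb E|S|^p}{p!}\le4^{-K}\,\mathbb Ee^{4|S|}\le2\cdot4^{-K}.$$

Summing over the $B$ groups and applying the triangle inequality proves the lemma. □

#### A.2.5 Proof of Proposition 3.1

Let $L^*_{it}=\alpha z_i\mathbb 1(t>T/2)$, with independent uniform signs $z_i$. Let $N_1$ be the number of units with $t_i=T/2$.

Reversing the signs of these $N_1$ units leaves the observed control outcomes unchanged. It moves $\mathbf L^*$ by $2\alpha\sqrt{N_1T/2}$ in Frobenius norm. Given the dates, every estimator therefore has error at least $\alpha\sqrt{N_1T/2}$ with probability at least $1/2$.

Since $P(N_1\ge N/2)\ge1/2$, the stated inequality holds on average over the signs. It therefore holds for some fixed choice of them. □
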